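\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ReLU}{{\rm ReLU}}
\newcommand{\Rad}{{\mathcal R}}

\begin{document}

\title[Global universality and the number of neurons]{Global universality of locally finite two-layer $k$-ReLU networks and the growth of the number of neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study uniform approximation on the whole of $\R^n$, $n\ge2$, by two-layer networks with the $k$-rectified linear unit, $k\ge1$. A network may have infinitely many neurons, but only a finite number $N(R)$ of them may be active on the ball of radius $R$. Such networks approximate every continuous function, and we determine how fast $N(R)$ has to grow for uniformly continuous targets. Let $L\ge1$ be nondecreasing with $L(t^2)={\rm O}(L(t))$. Then the networks with $N(R)={\rm O}(e^{R/L(R)})$ approximate every uniformly continuous function if and only if $\int_R^{e^R}\frac{dt}{tL(t)}\to\infty$ as $R\to\infty$. Thus $\exp(R/\log R)$ neurons suffice and $\exp(R/(\log R)^{1+\delta})$ neurons, $\delta>0$, do not, although ${\rm O}(R^n)$ neurons suffice on each single ball. The lower bound holds for an explicit smooth function and with no restriction on the weights.
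\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to find out how many neurons a two-layer network needs in order to approximate a function uniformly on the whole space. Throughout, $k\ge1$ and $n\ge2$ are integers, target functions are real-valued, and
\[
\ReLU^k(t):=\max(0,t)^k,\qquad B(R):=\{x\in\R^n\,:\,|x|<R\}.
\]

Hatano, Ikeda, Ishikawa and Sawano \cite{HIIS20,HIIS22} considered the continuous functions $f$ on $\R$ for which $f(x)/(1+|x|^k)$ has limits at $\pm\infty$. They proved that finite two-layer $\ReLU^k$ networks are dense in this weighted space, and they called such a statement global universality. In higher dimensions, uniform approximation of functions vanishing at infinity was obtained by Ito \cite{Ito} and van Nuland \cite{vN}, and weighted approximation was studied in \cite{CST,NS}. All these results restrict the behavior of the target at infinity, relative to the weight. For finite networks this cannot be avoided. A finite $\ReLU^k$ network is eventually a polynomial along each ray, so that not even $\sin x_1$ is a uniform limit of such networks.

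On the line the remedy is classical: one uses splines with infinitely many knots. We study the corresponding object in $\R^n$. A \emph{locally finite network} is a finite or infinite sum
\begin{equation}\label{eq:net}
g(x)=\sum_j c_j\,\ReLU^k(\theta_j\cdot x-p_j),
\qquad c_j,p_j\in\R,\quad \theta_j\in S^{n-1},
\end{equation}
such that
\[
N_g(R):=\#\{j\,:\,p_j<R\}<\infty\qquad(R>0).
\]
We call $p_j$ the threshold of the $j$-th neuron. A neuron with $p_j\ge R$ vanishes on $B(R)$. Hence $g$ is an ordinary two-layer network of width $N_g(R)$ on $B(R)$. Conversely, a function which is a finite network on every ball is of this form; see Remark \ref{rem:intrinsic}.

The following criterion is the main theorem of this paper.

\begin{theorem}\label{thm:main}
Let $L:[1,\infty)\to[1,\infty)$ be nondecreasing, and assume that $L(t^2)\le DL(t)$ for some constant $D$ and all $t\ge1$. Then the following are equivalent.
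\begin{enumerate}
\item Every uniformly continuous function on $\R^n$ is a uniform limit on $\R^n$ of locally finite networks $g$ satisfying
\begin{equation}\label{eq:budget}
N_g(R)={\rm O}\bigl(e^{R/L(R)}\bigr)\qquad(R\to\infty),
\end{equation}
where the implicit constant may depend on $g$.
\item The same holds for every bounded smooth function all of whose derivatives are bounded.
\item The function $L$ satisfies
\begin{equation}\label{eq:crit}
\lim_{R\to\infty}\int_R^{e^R}\frac{dt}{tL(t)}=\infty.
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:crit} depends on neither $n$ nor $k$. It holds if $L(t)$ behaves like $\log t$ or $\log t\,\log\log t$. It fails if $L(t)$ behaves like $(\log t)^{1+\delta}$ or $\log t\,(\log\log t)^{1+\delta}$ with $\delta>0$. It is a quantitative form of the Denjoy--Carleman condition for quasianalyticity.

Theorem \ref{thm:main} should be set against what is known on a single ball.

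\begin{theorem}[Yang and Zhou, \cite{YZ}]\label{thm:YZ}
Let $f$ be a function on $B(1)$ with $|f|\le1$ and Lipschitz constant at most $1$. For every $N\ge1$ there is a two-layer $\ReLU^k$ network $g$ with $N$ neurons such that $|f-g|\le C_{n,k}N^{-1/n}$ on $B(1)$.
\end{theorem}

By dilation, ${\rm O}(R^n)$ neurons approximate a given uniformly continuous function on $B(R)$ to a given accuracy, provided that we may choose a new network for each $R$. Theorem \ref{thm:main} says that the cost becomes almost exponential if one network has to serve for all $R$. We will not use Theorem \ref{thm:YZ} in the proofs.

The necessity of \eqref{eq:crit} comes from one explicit function. Fix $\zeta\in C_{\rm c}^\infty((3/4,3/2))$ with $0\le\zeta\le1$ and $\zeta(1)=1$. Writing $(x_1,x_2)=(r\cos\vartheta,r\sin\vartheta)$, we set
\begin{equation}\label{eq:star}
f_*(x):=\sum_{j=1}^\infty\zeta(2^{-j}r)\cos(2^j\vartheta).
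\end{equation}
The terms have disjoint supports, $\|f_*\|_{L^\infty}=1$, and every derivative of $f_*$ is bounded.

\begin{theorem}\label{thm:lower}
There is a constant $\eta>0$, depending only on $k$, such that every locally finite network $g$ with $\|f_*-g\|_{L^\infty(\R^n)}<1$ satisfies
\[
\int_R^{e^R}\frac{\log(2+N_g(t))}{t^2}\,dt>\eta
\]
for all sufficiently large $R$.
\end{theorem}

In particular, a network with $\int_1^\infty t^{-2}\log(2+N_g(t))\,dt<\infty$ approximates $f_*$ no better than the zero function does. Nothing is assumed here about the size of the $c_j$, the separation of the neurons or the regularity of $N_g$.

If the growth of $N_g$ is left free, then no condition on the target at infinity is needed, and the tolerance may decay at any speed. This is an analogue of Carleman's theorem on approximation by entire functions \cite{Carleman}, and it carries over to Banach lattices. As in \cite{HIIS22}, a Banach lattice over an open set $\Omega$ is a Banach space $X(\Omega)$ of measurable functions (here real-valued) such that a measurable function dominated a.e.\ in modulus by an element of $X(\Omega)$ belongs to $X(\Omega)$ and has no larger norm. We write $H^{\rm loc}$ for the space of all locally finite networks.

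\begin{theorem}[Arbitrary tolerances and Banach lattices]\label{thm:carleman}
Let $f:\R^n\to\R$ and $\varepsilon:\R^n\to(0,\infty)$ be continuous. Then there exists $g\in H^{\rm loc}$ such that $|f(x)-g(x)|<\varepsilon(x)$ for all $x\in\R^n$. Consequently, if $\Omega\subset\R^n$ is open and the Banach lattice $X(\Omega)$ contains the indicator function of $\Omega\cap B(R)$ for every $R>0$, then
\[
\overline{(H^{\rm loc}|\Omega)\cap X(\Omega)}^{\|\cdot\|_{X(\Omega)}}
=\overline{(C(\R^n)|\Omega)\cap X(\Omega)}^{\|\cdot\|_{X(\Omega)}}.
\]
\end{theorem}

For example, $H^{\rm loc}\cap L^p(\R^n)$ is dense in $L^p(\R^n)$ for $1\le p<\infty$, although no nonzero finite network belongs to this space; see \cite[Section 7]{Pinkus} and \cite{WQ}.

We describe the proofs and the sources of their ingredients. A two-layer network is a discrete dual Radon transform; see \cite{Ito,OWSS}. Hertle \cite{Hertle} proved that every smooth function is the dual Radon transform of a smooth function. For the sufficiency of \eqref{eq:crit} we need a preimage of slow growth. We build it one spherical harmonic at a time and make the series converge by subtracting polynomials which the transform annihilates. The estimate for these polynomials rests on an argument of Bang \cite{Bang}. The integral is then discretized by means of the Vapnik--Chervonenkis theorem, as in Barron \cite{Barron}.

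For Theorem \ref{thm:lower}, note that the wave fronts of $f_*$ lie on lines through the origin. Only few neurons have their kinks near the origin. The others can imitate such a wave only through enormous cancellation, a phenomenon known in tomography as the instability of the exterior problem \cite{Natterer}. The main new step is Lemma \ref{lem:inverse}, which shows that $N$ neurons can produce cancellation of at most polynomial size in $N$, whatever their weights are. Our test functions contain products of the kind used by Ingham \cite{Ingham}.

\begin{remark}\label{rem:intrinsic}
Suppose that a function $g$ agrees on each $B(R)$ with some two-layer network of width $w(R)$. Then $g$ has a representation \eqref{eq:net} with $N_g(R)\le w(R)+{\rm O}(1)$. Indeed, fix an orientation of each hyperplane through the origin. Since $\ReLU^k(t)+(-1)^k\ReLU^k(-t)=t^k$, on $B(R)$ the function $g$ is a polynomial of degree at most $k$ plus at most $w(R)$ nonzero neurons with distinct hyperplanes and thresholds in $[0,R)$. This expression is unique, because the coefficients are determined by the jumps of the $k$-th derivatives of $g$. Hence the expressions for different $R$ are compatible. Finally, the polynomial is a linear combination of $k$-th powers of nonconstant affine functions, and so it is a finite network.
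\end{remark}

\begin{remark}
One more layer removes the almost exponential cost. The three-layer network
\[
b(x)=\ReLU^k\Bigl(1-\sum_{i=1}^n\bigl(\ReLU^k(x_i)+\ReLU^k(-x_i)\bigr)\Bigr)
\]
has compact support. Let $f$ be bounded and uniformly continuous, and put $b_\tau=\tau^{-n}b(\cdot/\tau)/\int b$. The Riemann sum $\sum_{y\in h{\mathbb Z}^n}h^nf(y)b_\tau(x-y)$ is uniformly close to $f$ if $\tau$ and then $h$ are small. On each $B(R)$, $R\ge1$, it agrees with a three-layer network with ${\rm O}(R^n)$ neurons. Thus, for approximation by one locally finite network, Theorem \ref{thm:lower} separates two layers from three already in the plane. The gap is almost exponential in the radius along a sequence of radii, while the gap found by Eldan and Shamir \cite{ES} is exponential in the dimension.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}

In this section we prove that (3) implies (1), and we deduce from Theorem \ref{thm:lower} that (2) implies (3). We prepare three lemmas. The first is a form of Bang's inequality \cite{Bang}.

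\begin{lemma}\label{lem:bang}
Let $0<a_1\le\dots\le a_l$, $M_0=1$ and $M_j=a_1\cdots a_j$. Assume that $F\in C^l(\R)$ satisfies $|F^{(j)}|\le M_j$ for $0\le j\le l$ and $F^{(j)}(0)=0$ for $0\le j<l$. Then for $0\le j\le q\le l$,
\[
|F^{(j)}(s)|\le e^{j-q}M_j
\qquad\mbox{whenever}\quad
|s|\le s_q:=\frac1e\sum_{i=q+1}^l\frac1{a_i}.
\]
\end{lemma}

\begin{proof}
We use descending induction on $q$. The case $q=l$ is clear, since $s_l=0$. Assume the claim for some $q\ge1$. Let $|s|\le s_q$, $|h|\le1/(ea_q)$ and $j<q$. We expand $F^{(j)}$ at $s$ by Taylor's formula and use $|F^{(q)}|\le M_q$ for the remainder. This gives
\[
|F^{(j)}(s+h)|\le\sum_{i=0}^{q-j}e^{j+i-q}M_{j+i}\frac{|h|^i}{i!}
\le e^{j-q}M_j\sum_{i=0}^\infty\frac{(ea_q|h|)^i}{i!}\le e^{j-(q-1)}M_j,
\]
which is the claim for $q-1$.
\end{proof}

Let $L$ and $D$ be as in Theorem \ref{thm:main}. From now on we take
\[
a_i:=8D\,iL(i),\qquad W(p):=\sup_{j\ge0}\frac{|p|^j}{M_j}\quad(p\in\R).
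\]
The function $W\ge1$ is even, continuous and nondecreasing on $[0,\infty)$, and it grows faster than any polynomial. For $p\ge1$ we have $L(1)\cdots L(j)\ge L(\sqrt p)^{j-\sqrt p}$, so that
\[
\frac{p^j}{M_j}\le L(\sqrt p)^{\sqrt p}\,\frac1{j!}\Bigl(\frac{p}{8DL(\sqrt p)}\Bigr)^j
\le L(\sqrt p)^{\sqrt p}\exp\Bigl(\frac p{8L(p)}\Bigr).
\]
Iterating $L(t^2)\le DL(t)$, we see that $L(t)$ is at most a power of $\log t$ for large $t$. Therefore
\begin{equation}\label{eq:W}
\log W(p)\le\Bigl(\frac18+{\rm o}(1)\Bigr)\frac p{L(p)}\qquad(p\to\infty).
\end{equation}

We denote by $d\theta$ the normalized surface measure on $S^{n-1}$.

\begin{lemma}\label{lem:ridge}
Assume \eqref{eq:crit}. Let $f(x)=\langle u,e^{ix\cdot\xi}\rangle$ be real-valued, where $u$ is a compactly supported distribution in the variable $\xi\in\R^n$. Then there exist a continuous function $\phi:S^{n-1}\times\R\to\R$ and a constant $C$ such that $|\phi(\theta,p)|\le CW(p)$ and
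\[
f(x)=\int_{S^{n-1}}\phi(\theta,\theta\cdot x)\,d\theta\qquad(x\in\R^n).
\]
\end{lemma}

\begin{proof}
Choose $\lambda$ with ${\rm supp}(u)\subset B(\lambda)$ and an integer $m\ge0$ such that $u$ extends to a bounded functional on $C^m(\overline{B(\lambda)})$. Let $Y$ run over an orthonormal basis of $L^2(S^{n-1})$ consisting of real spherical harmonics, and let $l$ denote the degree of $Y$. We use the following standard facts; see \cite{DX}.
\begin{itemize}
\item There are ${\rm O}((1+l)^{n-2})$ basis elements of degree $l$, and they satisfy $\|Y\|_{C^j(S^{n-1})}\le C_j(1+l)^{j+n/2}$.
\item We have $\int(\theta\cdot x)^jY(\theta)\,d\theta=0$ if $j<l$ or $j-l$ is odd.
\item There is a function $b_l$ such that $\int e^{it\theta\cdot\omega}Y(\theta)\,d\theta=b_l(t)Y(\omega)$ for $\omega\in S^{n-1}$ (the Funk--Hecke formula).
\end{itemize}
We also note that if $F\in C^{m+1}([0,\lambda])$ and $F(0)=\dots=F^{(m)}(0)=0$, then
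\begin{equation}\label{eq:polar}
\bigl\|Y(\xi/|\xi|)F(|\xi|)\bigr\|_{C^m(\overline{B(\lambda)})}
\le C(1+l)^{m+n/2}\sup_{[0,\lambda]}|F^{(m+1)}|.
\end{equation}
Indeed, by the formulas of Taylor and Leibniz, a derivative of order $j\le m$ at $\xi\ne0$ is bounded by the right-hand side times $|\xi|^{m+1-j}$.

We first treat one harmonic. Put
\[
E_l(t):=\sum_{\substack{j\ge\min(l,m+1)\\ j-l\ {\rm even}}}\frac{(it)^j}{j!},
\qquad G_Y(\xi):=Y(\xi/|\xi|)E_l(|\xi|).
\]
Thus $E_l(t)$ is $\frac12(e^{it}+(-1)^le^{-it})$ minus a polynomial of degree less than $l$. If $l\le m+1$, then $G_Y$ is smooth, being the product of the polynomial $|\xi|^lY(\xi/|\xi|)$ and an entire function of $|\xi|^2$. If $l>m+1$, then $G_Y\in C^m(\R^n)$ by \eqref{eq:polar}. In both cases the derivatives of $G_Y$ up to order $m$ have polynomial growth. By parity, $G_Y(p\xi)=Y(\xi/|\xi|)E_l(p|\xi|)$ for all $p\in\R$. The function
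\[
\phi_Y(p):=\langle u,G_Y(p\xi)\rangle
\]
is continuous and has polynomial growth. For $x=r\omega$ with $r\ge0$ and $\omega\in S^{n-1}$, the facts listed above give
\[
\int Y(\theta)G_Y((\theta\cdot x)\xi)\,d\theta
=Y(\xi/|\xi|)\,b_l(r|\xi|)\,Y(\omega)
=Y(\omega)\int e^{ir\theta\cdot\xi}Y(\theta)\,d\theta .
\]
Applying $u$, we obtain
\begin{equation}\label{eq:oneY}
\int Y(\theta)\,(\phi_Y-Q)(\theta\cdot x)\,d\theta=Y(\omega)\int f(r\theta)Y(\theta)\,d\theta
\end{equation}
for $Q=0$, and hence for every polynomial $Q$ of degree less than $l$.

Next we choose $Q$ for large $l$. Consider the Banach space of continuous functions $h$ on $\R$ such that $h/W$ vanishes at infinity, with the norm $\|h/W\|_{L^\infty}$. A functional of norm at most $1$ on this space is a complex measure $\mu$ with $\int W\,d|\mu|\le1$. Suppose that $\mu$ annihilates the polynomials of degree less than $l$. Then
\[
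F(s):=\int E_l(sp)\,d\mu(p)=\frac12\int\bigl(e^{isp}+(-1)^le^{-isp}\bigr)\,d\mu(p)
\]
satisfies the assumptions of Lemma \ref{lem:bang}. Take $q=\lceil(m+2n)\log l\rceil$. Since $L\ge1$, condition \eqref{eq:crit} yields
\[
\sum_{i=q+1}^l\frac1{iL(i)}\ge\int_{\log l}^l\frac{dt}{tL(t)}-\log\frac{q+1}{\log l}\to\infty\qquad(l\to\infty).
\]
Hence there is $l_0$, independent of $\mu$, such that $m+1<q\le l$ and $s_q\ge\lambda$ for $l\ge l_0$. For such $l$, Lemma \ref{lem:bang} gives $|F^{(m+1)}|\le Cl^{-m-2n}$ on $[0,\lambda]$. By \eqref{eq:polar},
\[
\Bigl|\int\phi_Y\,d\mu\Bigr|=\bigl|\langle u,Y(\xi/|\xi|)F(|\xi|)\rangle\bigr|\le Cl^{-3n/2}.
\]
By the Hahn--Banach theorem, there is a polynomial $Q_Y$ of degree less than $l$ with $|\phi_Y-Q_Y|\le Cl^{-3n/2}W$. We put $Q_Y=0$ for $l<l_0$.

Since $\sum_{l\ge1}l^{n-2}\,l^{n/2}\,l^{-3n/2}<\infty$, the series
\[
\phi(\theta,p):=\sum_YY(\theta)\bigl(\phi_Y(p)-Q_Y(p)\bigr)
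\]
converges locally uniformly, and $|\phi|\le CW$. We sum \eqref{eq:oneY} over $Y$. The right-hand sides add up to $f(x)$, because $f$ is smooth. It remains to replace $\phi$ by its real part.
\end{proof}

The third lemma turns an integral into a finite network, with an error that is small on all of $\R^n$.

\begin{lemma}\label{lem:sample}
Let $\beta\in C^1(\R)$ be real-valued and supported in $[-1,1]$. Let $j\in\R$ and $0<\tau<1$, and let $P$ be a probability measure on $S^{n-1}\times[j,j+1]$. Then there is a finite network $g$ with at most $C\tau^{-4}$ neurons, all with thresholds at least $j-1$, such that
\[
\sup_{x\in\R^n}\Bigl|\int\beta(\theta\cdot x-p)\,dP(\theta,p)-g(x)\Bigr|\le\tau.
\]
Here $C$ depends only on $n$, $k$ and $\beta$.
\end{lemma}

\begin{proof}
By the Vapnik--Chervonenkis theorem \cite{VC}, for each $N\ge1$ there are points $(\theta_i,p_i)\in S^{n-1}\times[j,j+1]$, $1\le i\le N$, whose empirical measure differs from $P$ by at most $C_nN^{-1/3}$ on every open half-space of $\R^{n+1}$. Since
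\[
\beta(\theta\cdot x-p)=\int\beta'(t)\,{\bf 1}_{\{\theta\cdot x-p>t\}}\,dt,
\]
the average $N^{-1}\sum_i\beta(\theta_i\cdot x-p_i)$ is within $\tau/2$ of the integral for all $x$, for some $N\le C\tau^{-3}$.

As in \cite{HIIS22}, we pass to a $k$-th difference of $\ReLU^k$. The continuous function
\[
\sigma(t):=\frac1{k!}\sum_{i=0}^k(-1)^i\binom ki\ReLU^k(kt-i)
\]
equals $0$ for $t\le0$ and $1$ for $t\ge1$. Let $-1=t_0<\dots<t_J=1$ be equally spaced with step $h$. Then
\[
\sum_{i=0}^{J-1}\bigl(\beta(t_{i+1})-\beta(t_i)\bigr)\,\sigma\Bigl(\frac{t-t_i}h\Bigr)
\]
differs from $\beta(t)$ by at most $Ch$ on $\R$. It consists of $(k+1)J$ neurons with thresholds at least $-1$. We take $J\le C\tau^{-1}$ so that this error is at most $\tau/2$, and we substitute this function for $\beta$ in the average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (3). Let $f$ be uniformly continuous and $0<\varepsilon<1$. The modulus of continuity of $f$ grows at most linearly. Hence, convolving $f$ with a narrow real Schwartz kernel of integral $1$ whose Fourier transform has compact support, we obtain a uniformly continuous function $f_1$ with $\|f-f_1\|_{L^\infty}\le\varepsilon$ to which Lemma \ref{lem:ridge} applies. Let $\phi$ be the function given by that lemma.

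Choose a radial $\rho\in C_{\rm c}^\infty(B(1))$ with $\|f_1-f_1*\rho\|_{L^\infty}\le\varepsilon$, and put $\beta(t)=\int_{\R^{n-1}}\rho(t,y)\,dy$. Since $\beta$ is even,
\[
f_1*\rho(x)=\sum_{j=0}^\infty\int_{S^{n-1}}\int_j^{j+1}
\bigl(\phi(\theta,p)+\phi(-\theta,-p)\bigr)\beta(\theta\cdot x-p)\,dp\,d\theta.
\]
The positive and negative parts of the density in the $j$-th term have mass at most $V_j:=CW(j+1)$, where we take $C\ge1$. We normalize these two parts and apply Lemma \ref{lem:sample} with $\tau=\varepsilon(j+2)^{-2}V_j^{-1}$. This gives a finite network $g_j$ which is uniformly within $2\varepsilon(j+2)^{-2}$ of the $j$-th term and whose thresholds are at least $j-1$. Then $g=\sum_jg_j$ is a locally finite network, and $\|f-g\|_{L^\infty}\le4\varepsilon$. By \eqref{eq:W},
\[
N_g(R)\le C\sum_{0\le j<R+1}(j+2)^8W(j+1)^4
\le\exp\Bigl(\Bigl(\frac12+{\rm o}(1)\Bigr)\frac R{L(R)}\Bigr).
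\]
Thus (1) holds. It is clear that (1) implies (2).

Assume (2), and let $\lambda>1$. There is a network $g$ which satisfies \eqref{eq:budget} and $\|f_*(\lambda\,\cdot)-g\|_{L^\infty}<1$. The network $\tilde g=g(\cdot/\lambda)$ satisfies $\|f_*-\tilde g\|_{L^\infty}<1$ and $N_{\tilde g}(t)=N_g(t/\lambda)$. For $t\ge\lambda^2$ we have $L(t)\le DL(t/\lambda)$, so that
\[
\log(2+N_{\tilde g}(t))\le C+\frac{Dt}{\lambda L(t)}.
\]
Theorem \ref{thm:lower} now gives
\[
\liminf_{R\to\infty}\int_R^{e^R}\frac{dt}{tL(t)}\ge\frac{\eta\lambda}D.
\]
Since $\lambda$ is arbitrary, (3) follows.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

For a Schwartz function $\mu$ on $\R^n$ we write $\widehat\mu(\xi)=\int\mu(x)e^{-ix\cdot\xi}\,dx$, and we let $\Rad\mu(\theta,p)$ be the integral of $\mu$ over the hyperplane $\theta\cdot x=p$. A function $\Phi$ on $S^{n-1}\times\R$ is called even if $\Phi(-\theta,-p)=\Phi(\theta,p)$. We use three classical facts; see \cite[Chapter I, Section 2]{Helgason}.
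\begin{itemize}
\item[(R1)] The Fourier transform of $\Rad\mu(\theta,\cdot)$ at $\tau\in\R$ is $\widehat\mu(\tau\theta)$.
\item[(R2)] If $\mu\in C_{\rm c}^\infty(\R^n)$ and $\Rad\mu(\theta,p)=0$ whenever $|p|>r$, then $\mu(x)=0$ for $|x|>r$.
\item[(R3)] Let $\Phi\in C_{\rm c}^\infty(S^{n-1}\times\R)$ be even. Assume that for each integer $j\ge0$, $\int\Phi(\theta,p)p^j\,dp$ is the restriction to $S^{n-1}$ of a homogeneous polynomial of degree $j$, possibly zero. Then $\Phi=\Rad\mu$ for some $\mu\in C_{\rm c}^\infty(\R^n)$.
\end{itemize}

The restriction of a locally finite network to the plane $\R^2\times\{0\}$ is a constant plus a locally finite network on $\R^2$, and the counting function does not increase. Since $f_*$ depends only on $(x_1,x_2)$, we assume in the rest of this section that $n=2$ and that
\[
g(x)=c+\sum_jc_j\,\ReLU^k(\theta_j\cdot x-p_j)
\]
is bounded. We write $\theta=(\cos\alpha,\sin\alpha)$, and $C^j$ norms on $S^1\times\R$ refer to the variables $(\alpha,p)$. Let $e_1,e_2$ be the coordinate vectors. For $\Phi$ with compact support we set
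\[
\nu(\Phi):=k!\sum_jc_j\,(\theta_j\cdot e_2)^{k+1}\,\Phi(\theta_j,p_j),
\]
which is a finite sum. The $(k+1)$-st derivative of $\ReLU^k$ is $k!$ times the Dirac measure, so that
\begin{equation}\label{eq:duality}
\nu(\Rad\mu)=(-1)^{k+1}\int_{\R^2}g\,\partial_2^{k+1}\mu\,dx\qquad(\mu\in C_{\rm c}^\infty(\R^2)).
\end{equation}

Identity \eqref{eq:duality} controls $\nu$ only on functions that satisfy the moment conditions in (R3). The next lemma removes these conditions at a cost which is polynomial in the number of neurons. The point is that we may change $\Phi$ freely in the gaps between the thresholds.

\begin{lemma}\label{lem:inverse}
Put $A:=3k+9$. If $r\ge1$ and $\Phi\in C_{\rm c}^\infty(S^1\times(-r,r))$ is even, then
\[
|\nu(\Phi)|\le C\,r^A\,(2+N_g(r))^A\,\|\Phi\|_{C^A}\,\|g\|_{L^\infty},
\]
where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
Replacing $g$ by $g(r\,\cdot)$ and $\Phi(\theta,p)$ by $\Phi(\theta,rp)$ multiplies $\nu(\Phi)$ by $r^k$ and $\|\Phi\|_{C^A}$ by at most $r^A$. So we may assume that $r=1$. Put $N=2+N_g(1)$ and expand
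\[
\Phi=\sum_{m\in{\mathbb Z}}e^{im\alpha}\Phi_m(p).
\]
Since $\Phi$ is even, $\Phi_m(-p)=(-1)^m\Phi_m(p)$. Fix $m$ and put $d=|m|+1$.

The set $Z=\{\pm p_j\,:\,|p_j|<1\}\cup\{\pm1\}$ has at most $2N$ elements. Let $\delta=(12Nd^2)^{-1}$. We convolve the indicator function of $\{p\in[-1,1]\,:\,{\rm dist}(p,Z)\ge2\delta\}$ with a standard even mollifier supported in $[-\delta,\delta]$. The result is an even function $\kappa\in C_{\rm c}^\infty((-1,1))$ such that
\[
0\le\kappa\le1,\qquad\kappa|Z=0,\qquad\|\kappa^{(j)}\|_{L^\infty}\le C_j(Nd^2)^j,
\]
and $\kappa=1$ on $[-1,1]$ outside a set of measure at most $d^{-2}$.

Let ${\mathcal P}$ be the space of complex polynomials of degree less than $d$, with norms taken over $[-1,1]$. The Legendre expansion gives $\|P\|_{L^\infty}^2\le\frac{d^2}2\|P\|_{L^2}^2$ for $P\in{\mathcal P}$. Hence
\[
\int\kappa|P|^2\,dp\ge\frac12\|P\|_{L^2}^2\qquad(P\in{\mathcal P}).
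\]
Therefore there is a unique $Q\in{\mathcal P}$ with $\int\kappa Q\overline P\,dp=\int\Phi_m\overline P\,dp$ for all $P\in{\mathcal P}$. By uniqueness, $Q$ has the same parity as $\Phi_m$. Taking $P=Q$, we get $\|Q\|_{L^2}\le2\|\Phi_m\|_{L^2}$, and so $\|Q\|_{L^\infty}\le2d\|\Phi_m\|_{L^\infty}$.

Set $h=\Phi_m-\kappa Q\in C_{\rm c}^\infty((-1,1))$. Then $h(p_j)=\Phi_m(p_j)$ for every $j$. Markov's inequality $\|Q^{(j)}\|_{L^\infty}\le d^{2j}\|Q\|_{L^\infty}$ gives
\[
\|h\|_{C^{k+2}}\le CN^{k+2}d^{2k+5}\|\Phi_m\|_{C^{k+2}}.
\]
The moment $\int h(p)p^j\,dp$ vanishes unless $j>|m|$ and $j-m$ is even. For such $j$, the function $e^{im\alpha}$ is the restriction of a homogeneous polynomial of degree $j$. By (R3) and (R2), $e^{im\alpha}h(p)=\Rad\mu$ for a smooth $\mu$ supported in the closed unit disc. By (R1) and Plancherel's theorem,
\[
\|\partial_2^{k+1}\mu\|_{L^2}^2\le C\int_{\R}|\tau|^{2k+3}|\widehat h(\tau)|^2\,d\tau\le C\|h\|_{C^{k+2}}^2.
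\]
Thus \eqref{eq:duality} and the Cauchy--Schwarz inequality yield
\[
|\nu(e^{im\alpha}\Phi_m)|=|\nu(\Rad\mu)|\le CN^{k+2}d^{2k+5}\|\Phi_m\|_{C^{k+2}}\|g\|_{L^\infty}.
\]
Finally, integration by parts in $\alpha$ gives $\|\Phi_m\|_{C^{k+2}}\le Cd^{-2k-7}\|\Phi\|_{C^A}$. Summing over $m$, we obtain the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put
\[
K:=4A+4,\qquad\eta:=2^{-14}K^{-1},\qquad\Lambda(t):=\log(2+N_g(t)).
\]
A network with $\|f_*-g\|_{L^\infty}<1$ is bounded. So it suffices to show that $\|f_*-g\|_{L^\infty}\ge1$ if $g$ is bounded and
\begin{equation}\label{eq:small}
\int_R^{e^R}\frac{\Lambda(t)}{t^2}\,dt\le\eta
\end{equation}
for a sequence of values of $R$ tending to $\infty$. Below, $R$ is a large member of this sequence, limits are taken along it, and the constants $C$ do not depend on $R$.

\smallskip
\emph{Step 1. A profile which detects the cosine.}
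Fix an integer $J\ge2$, and let $F_J(t)=\sum_{|j|<J}(1-|j|/J)e^{ijt}\ge0$ be the Fej\'er kernel. Take a Schwartz function $\varphi\ge0$ on $\R$ with $\int\varphi=1$ and ${\rm supp}(\widehat\varphi)\subset[-1/2,1/2]$. We set
\[
\psi(t):=\tfrac12\varphi(t)\bigl(F_J(t)-F_J(t+\pi)\bigr).
\]
Since $\int\varphi(t)e^{ijt}\,dt=0$ for all integers $j\ne0$,
\begin{equation}\label{eq:psi}
\|\psi\|_{L^1}\le1,\qquad\int\psi(t)\cos t\,dt=1-\frac1J.
\end{equation}
Only odd frequencies occur in $F_J(t)-F_J(t+\pi)$, so $\widehat\psi$ vanishes on $(-1/2,1/2)$. Hence $\psi=\Psi^{(k+1)}$ for a Schwartz function $\Psi$ whose Fourier transform also vanishes there.

\smallskip
\emph{Step 2. The scales and the direction.}
Let $M$ be the power of $2$ with $e^{16\eta R}\le M<2e^{16\eta R}$. Put $r_i=2^iR$, and choose $I$ so that $T:=r_I$ satisfies $M^3\le T<2M^3$. For large $R$ we have $\log T\le49\eta R$ and $r_{I+2}\le e^R$. Since $\int_{r_{i+1}}^{r_{i+2}}\Lambda(t)t^{-2}\,dt\ge\Lambda(r_{i+1})/(4r_i)$, it follows from \eqref{eq:small} that
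\begin{equation}\label{eq:sumLambda}
\sum_{i=0}^I\frac{\Lambda(r_{i+1})}{r_i}\le4\eta.
\end{equation}
We define a nondecreasing sequence of integers by
\[
q_i:=\bigl\lceil K(\Lambda(r_{i+1})+\log T)\bigr\rceil\qquad(0\le i\le I).
\]
For large $R$,
\begin{equation}\label{eq:sumq}
\sum_{i=0}^I\frac{q_i}{r_i}\le4K\eta+98K\eta+\frac2R\le\frac1{128}.
\end{equation}

By \eqref{eq:sumLambda}, $N_g(2R)\le e^{4\eta R}\le M^{1/4}$. Consider the $M$ unit vectors $v$ whose polar angles are multiples of $2\pi/M$. For each $j$, at most $CM^{1/2}$ of them satisfy $|\theta_j\cdot v|<2M^{-1/2}$. Since $CM^{3/4}<M$, there is a vector $v$ for which this happens for no $j$ with $p_j<2R$. We rotate the coordinates so that $v=e_1$, and we define $\nu$ in the new coordinates. Then
\begin{equation}\label{eq:direction}
|\theta_j\cdot e_1|\ge2M^{-1/2}\qquad\mbox{whenever }p_j<2R.
\end{equation}
The term of \eqref{eq:star} with $2^j=M$ is not changed by this rotation.

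\smallskip
\emph{Step 3. The test function.}
Put
\[
\Theta(t):=\prod_{i=0}^I\Bigl(\frac{\sin(24t/r_i)}{24t/r_i}\Bigr)^{q_i},\qquad H:=\Psi\Theta.
\]
Every factor has modulus at most $1$, so that
\begin{equation}\label{eq:Theta}
|\Theta(t)|\le e^{-q_i}\qquad(|t|\ge r_i/8,\ 0\le i\le I).
\end{equation}
Moreover, $\Theta$ is the characteristic function of a sum of independent centered uniform random variables. By \eqref{eq:sumq}, this sum takes values in $[-1/4,1/4]$ and has variance at most $6/R$. Hence $|\Theta^{(j)}|\le1$ for all $j\ge0$, $\Theta\to1$ pointwise, and $\|\Theta^{(j)}\|_{L^\infty}\to0$ for $j\ge1$. It follows that
\begin{equation}\label{eq:H}
H^{(k+1)}\to\psi\ \mbox{ in }L^1(\R),\qquad
\widehat H=0\ \mbox{ on }(-\tfrac14,\tfrac14),\qquad
\|\widehat H\|_{L^1}+\|\widehat H\|_{L^\infty}\le C.
\end{equation}
Fix an even $\chi\in C_{\rm c}^\infty((-2,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. We put $\ell:=MR^{-1/4}$ and
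\[
\mu_0(x):=e^{-(x_1-M)^2/\ell^2}H(x_2),\qquad\mu(x):=\chi(2|x|/T)\,\mu_0(x).
\]
Then $\mu$ is supported in $B(T)$, and each derivative of $\mu$ is bounded independently of $R$.

\smallskip
\emph{Step 4. The Radon transform of the test function.}
For $\theta\in S^1$ we write $s=\ell\,|\theta\cdot e_1|$. We first claim that
\begin{equation}\label{eq:angle}
|\Rad\mu(\theta,p)|\le CT\bigl(e^{-s^2/64}+e^{-q_I}\bigr)\qquad(\theta\in S^1,\ p\in\R).
\end{equation}
By (R1) and \eqref{eq:H},
\[
|\Rad\mu_0(\theta,p)|\le C\ell\int_{|\tau|\ge1/4}e^{-s^2\tau^2/4}\,|\widehat H(\tau\,\theta\cdot e_2)|\,d\tau\le C\ell\,e^{-s^2/64}.
\]
In the last inequality we use $\|\widehat H\|_{L^1}\le C$ if $|\theta\cdot e_2|\ge1/2$. Otherwise we use $\|\widehat H\|_{L^\infty}\le C$ and $s\ge\ell/2\ge1$.

If $\mu(x)\ne\mu_0(x)$, then $|x|\ge T/2$, so that $|x_2|\ge T/4$ or $|x_1-M|\ge T/8$. In the first case $|\Theta(x_2)|\le e^{-q_I}$ by \eqref{eq:Theta}. In the second case $(x_1-M)^2/(2\ell^2)\ge T/128\ge q_I$, by $T\ge\ell^2$ and \eqref{eq:sumq}. Thus
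\[
|\mu(x)-\mu_0(x)|\le e^{-q_I}\,e^{-(x_1-M)^2/(2\ell^2)}\,|\Psi(x_2)|\qquad(x\in\R^2).
\]
The unit direction of any line has a component of modulus at least $1/\sqrt2$. So the integral of the right-hand side over any line is at most $C\ell e^{-q_I}$. This proves \eqref{eq:angle}.

Next we claim that
\begin{equation}\label{eq:far}
|\Rad\mu(\theta,p)|\le CTe^{-q_i}\qquad(|p|\ge r_{i-1},\ 1\le i\le I).
\end{equation}
Note that $q_i\le|p|/64$ by \eqref{eq:sumq}. If $s^2\ge|p|$, then \eqref{eq:far} follows from \eqref{eq:angle}. Let $s^2<|p|$. Since $|p|\ge R\ge16$,
\[
M|\theta\cdot e_1|=sR^{1/4}\le|p|^{3/4}\le|p|/2.
\]
Therefore each point $x$ of the line $\theta\cdot x=p$ satisfies
\[
|x_2|\ge|p|/4\qquad\mbox{or}\qquad|\theta\cdot e_1|\,|x_1-M|\ge|p|/4.
\]
In the first case $|\Theta(x_2)|\le e^{-q_i}$ by \eqref{eq:Theta}. In the second case $(x_1-M)^2/\ell^2\ge p^2/(16s^2)\ge|p|/16\ge q_i$. Hence $|\mu|\le Ce^{-q_i}$ on the line. Since $\mu$ is supported in $B(T)$, we obtain \eqref{eq:far}.

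\smallskip
\emph{Step 5. The network is almost orthogonal to the test function.}
We define even functions $\Phi_i\in C_{\rm c}^\infty(S^1\times(-r_{i+1},r_{i+1}))$ by
\begin{align*}
\Phi_0&:=\chi(p/R)\bigl(1-\chi(M^{1/2}\,\theta\cdot e_1)\bigr)\Rad\mu,\\
\Phi_i&:=\bigl(\chi(p/r_i)-\chi(p/r_{i-1})\bigr)\Rad\mu\qquad(1\le i\le I).
\end{align*}
Since $\Rad\mu=0$ for $|p|\ge T$, we have
\[
\Rad\mu-\sum_{i=0}^I\Phi_i=\chi(p/R)\,\chi(M^{1/2}\,\theta\cdot e_1)\,\Rad\mu.
\]
By \eqref{eq:direction}, this function vanishes at every $(\theta_j,p_j)$. Hence $\nu(\Rad\mu)=\sum_i\nu(\Phi_i)$.

On the support of $\Phi_0$ we have $s^2\ge\ell^2/M=MR^{-1/2}\ge R\ge64q_0$. So \eqref{eq:angle} and \eqref{eq:far} give $\|\Phi_i\|_{L^\infty}\le CTe^{-q_i}$ for $0\le i\le I$. Differentiating $\Rad\mu(\theta,p)=\int\mu(p\theta+t\theta^\perp)\,dt$, we see that the derivatives of $\Rad\mu$ of order $j$ are ${\rm O}(T^{j+1})$. Those of the cutoff factors are ${\rm O}(T^j)$. Thus $\|\Phi_i\|_{C^{2A}}\le CT^{2A+1}$. By the Landau--Kolmogorov interpolation inequality,
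\[
\|\Phi_i\|_{C^A}\le C\|\Phi_i\|_{L^\infty}^{1/2}\|\Phi_i\|_{C^{2A}}^{1/2}\le CT^{A+1}e^{-q_i/2}.
\]
We apply Lemma \ref{lem:inverse} with $r=r_{i+1}\le2T$. Since $q_i/2\ge(2A+2)(\Lambda(r_{i+1})+\log T)$,
\[
|\nu(\Phi_i)|\le CT^{2A+1}e^{A\Lambda(r_{i+1})-q_i/2}\le CT^{-1}.
\]
There are ${\rm O}(\log T)$ indices $i$. Therefore $\int g\,\partial_2^{k+1}\mu\,dx\to0$ by \eqref{eq:duality}. Furthermore,
\[
\|\partial_2^{k+1}(\mu-\mu_0)\|_{L^1}\le C\sum_{j=0}^{k+1}\int_{|x|\ge T/2}e^{-(x_1-M)^2/\ell^2}|\Psi^{(j)}(x_2)|\,dx={\rm o}(\ell).
\]
Since $g$ is bounded, we conclude that
\begin{equation}\label{eq:gzero}
\frac1{\sqrt\pi\,\ell}\int_{\R^2}g\,\partial_2^{k+1}\mu_0\,dx\to0.
\end{equation}

\smallskip
\emph{Step 6. Conclusion.}
Fix $y,t\in\R$. Since $\ell/M\to0$, the polar coordinates $(r,\vartheta)$ of the point $(M+\ell y,t)$ satisfy $r/M\to1$ and $M\vartheta\to t$. Hence, in the coordinates of Step 2, $f_*(M+\ell y,t)\to\cos t$. By \eqref{eq:H}, \eqref{eq:psi} and dominated convergence,
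\[
\frac1{\sqrt\pi\,\ell}\int_{\R^2}f_*\,\partial_2^{k+1}\mu_0\,dx
=\frac1{\sqrt\pi}\iint f_*(M+\ell y,t)\,e^{-y^2}H^{(k+1)}(t)\,dy\,dt\to1-\frac1J.
\]
On the other hand,
\[
\frac1{\sqrt\pi\,\ell}\|\partial_2^{k+1}\mu_0\|_{L^1}=\|H^{(k+1)}\|_{L^1}\to\|\psi\|_{L^1}\le1.
\]
Together with \eqref{eq:gzero}, this gives $\|f_*-g\|_{L^\infty}\ge1-1/J$. Since $J$ is arbitrary, the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{thm:carleman}}

We first show that a network can be corrected outside a ball without being changed inside it.

\begin{lemma}\label{lem:runge}
Let $0\le r<r'$, and let $F\in C(\overline{B(r')})$ vanish for $|x|\le r$. Then $F$ is a uniform limit on $\overline{B(r')}$ of finite networks all of whose thresholds are at least $r$.
\end{lemma}

\begin{proof}
Let $\mu$ be a finite signed measure on $\overline{B(r')}$ which annihilates these networks. By the Hahn--Banach theorem, it suffices to show that $\int F\,d\mu=0$. Let $\mu_\theta$ be the image of $\mu$ under $x\mapsto\theta\cdot x$. Then $\int\ReLU^k(t-p)\,d\mu_\theta(t)=0$ for $p\ge r$. Differentiating $k+1$ times in $p$ in the sense of distributions, we see that $\mu_\theta$ vanishes on $(r,\infty)$. The same holds for $-\theta$, so that $\mu_\theta$ is supported in $[-r,r]$.

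Let $\rho$ be a radial mollifier supported in $B(\delta)$. Then $\Rad(\mu*\rho)(\theta,\cdot)=\mu_\theta*\Rad\rho(\theta,\cdot)$ vanishes for $|p|>r+\delta$. By (R2), $\mu*\rho$ vanishes for $|x|>r+\delta$. Letting $\delta\to0$, we see that $\mu$ is supported in $\{|x|\le r\}$, where $F=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:carleman}]
Put $\varepsilon_j=\frac13\min_{|x|\le j+1}\varepsilon(x)$. We construct finite networks $g_j$, $j=0,1,\ldots$, such that $|f-g_j|\le\varepsilon_j$ for $|x|=j$. We start with $g_0(x)=f(0)\,\ReLU^k(x_1+1)$. Given $g_j$, we define
\[
F(x):=
\begin{cases}
0,&|x|\le j,\\
(f-g_j)(x)-(j+1-|x|)\,(f-g_j)(jx/|x|),&j<|x|\le j+1.
\end{cases}
\]
This function is continuous. By Lemma \ref{lem:runge}, there is a finite network $h_j$ with thresholds at least $j$ such that $|F-h_j|\le\varepsilon_{j+1}$ for $|x|\le j+1$. Set $g_{j+1}=g_j+h_j$. Then $|f-g_{j+1}|\le\varepsilon_{j+1}$ for $|x|=j+1$, and
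\[
|f(x)-g_{j+1}(x)|\le\varepsilon_j+\varepsilon_{j+1}<\varepsilon(x)\qquad(j\le|x|\le j+1).
\]
The sum $g=g_0+\sum_jh_j$ is a locally finite network, and $g=g_{j+1}$ for $|x|\le j+1$. This proves the first assertion.

We turn to the Banach lattice $X(\Omega)$. One inclusion is clear, since $H^{\rm loc}\subset C(\R^n)$. For the other, choose $b_j>0$ so small that the series
\[
w(x):=\sum_{j=1}^\infty b_j\max(0,j-|x|)
\]
converges uniformly and its restriction to $\Omega$ converges in $X(\Omega)$. The limit in $X(\Omega)$ dominates every partial sum a.e., because the nonnegative functions form a closed subset of $X(\Omega)$. Hence $w$ is a positive continuous function with $w|\Omega\in X(\Omega)$.

Let $f\in C(\R^n)$ satisfy $f|\Omega\in X(\Omega)$, and let $\tau>0$. By the first assertion, there is $g\in H^{\rm loc}$ with $|f-g|<\tau w$. Then $g|\Omega\in X(\Omega)$ and
\[
\|(f-g)|\Omega\|_{X(\Omega)}\le\tau\,\|w|\Omega\|_{X(\Omega)}.
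\]
Since $\tau$ is arbitrary, the two closures coincide.
\end{proof}

\end{document}
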